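# How Much Acceleration Survives Sparse and Overlapped Model Averaging?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse averaging and communication-computation overlap make local training cheaper, but their theory concerns plain SGD, while practice uses momentum. We determine what each ingredient costs an accelerated optimizer whose state is averaged. Consider quadratics with condition number $\kappa$ and arbitrarily small relative gradient noise. Suppose that a random fraction $p$ of the coordinates is averaged every $H$ steps, and let $k=\kappa/H^2$. Over all linear local optimizers, with any memory and any schedule, the optimal number of rounds to reach a small error $\varepsilon$ is
$$\Theta\Big(\big(\sqrt k+\min\{p^2k^2,\ \sqrt k\,p^{-1/4}\}\big)\log\tfrac1\varepsilon\Big).$$
Communicating more can therefore be polynomially slower, and at the worst sparsity level the accelerated exponent $1/2$ becomes $2/3$. For overlap, we find the exact exponent available to a stationary optimizer that must tolerate every round length. It rises from $1/2$ to $1$ with the overlapped fraction of the round. Finally, we give a merge rule that avoids both losses on all smooth strongly convex objectives and has linear speedup.

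## 1 Introduction

Data-parallel training over slow links relies on three devices. With **local training**, workers take many steps between messages. With **sparse averaging**, a message carries only some coordinates. With **overlap**, workers keep computing while it travels. Maziane et al. (2026) combined the three in LOSCAR-SGD. They proved convergence for plain SGD with stepsize $O(1/(LH))$, where $L$ is the smoothness constant and $H$ is the round length.

Their largest experiment, like most large-scale training, uses **momentum**. Momentum lowers the cost of a strongly convex problem from $\kappa$ steps to $\sqrt\kappa$, which can outweigh the savings in communication. It is therefore important to know whether these devices are compatible with it.

The standard way to analyze local momentum is to average every vector the optimizer stores (Yu et al., 2019; Yuan and Ma, 2020). Each such merge brings the workers closer together, so it looks harmless. We show that sparse merges of this kind force a polynomial slowdown, which no redesign of a linear optimizer can remove.

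The reason is that a coordinate mask does not commute with the Hessian. One mask moves part of a disagreement from a flat direction into a stiff one, where it generates velocity. A later mask moves that velocity back into a flat direction, where momentum carries it far. A fixed quadratic thus behaves like one whose curvature changes at random.

| Averaging | Merged vectors | Optimizers | Steps per constant error reduction |
|---|---|---|---|
| Dense, blocking | all | all linear | $\Theta(\kappa^{1/2})$ |
| Sparse, blocking, worst $p$, $H=1$ | all | all linear | $\Theta(\kappa^{2/3})$ (Theorem 1) |
| Dense, overlap fraction up to $\theta$ | all | all stationary, stable for every $H$ | $\kappa^{1-\varphi(\theta)/\pi+o(1)}$ (Theorem 2) |
| Any sparsity and overlap | one | Algorithm 2 | $O(\kappa^{1/2})$ (Theorem 3) |

*Table 1: The first three rows concern quadratics. The last holds for all smooth strongly convex objectives.*

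### 1.1 Contributions

- We determine the round complexity of sparse state averaging, up to absolute constants, jointly in $\kappa$, $H$ and $p$. The lower bound allows unbounded memory and time-varying coefficients tuned to all problem parameters.
- We determine the acceleration exponent compatible with the delay-corrected merge, for every overlap fraction.
- We give an accelerated method with local steps, sparse messages and overlap. Its admissible stepsize is independent of the sparsity, the delay and the round length.

### 1.2 Related work

**Sparse and overlapped averaging.** Partial parameter averaging is used by Beton et al. (2025) and Douillard et al. (2025). Dense delay-corrected merges appear in Shen et al. (2019) and Zhu et al. (2021). LACCO (Kopyshevskiy et al., 2026) overlaps communication without staleness. The guarantees in this line are not accelerated.

**Local momentum.** Yu et al. (2019), Yuan and Ma (2020) and Iacob et al. (2025) average optimizer states densely. Recent work studies momentum under sparse updates (Everett and Paquette, 2026), under delayed gradients (Gürbüzbalaban et al., 2026), and in the outer loop (Sharma et al., 2026).

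**Instability of acceleration.** Nesterov's method is known to be unstable when the curvature varies (Assran and Rabbat, 2020; Yuan and Ma, 2020; Attia and Koren, 2021). Here the Hessian is fixed, and the obstruction applies to every linear method.

**Lower bounds and techniques.** Tyurin (2025) bounds how quickly sparsified messages deliver information, a cost that falls as messages grow. Ours is a cost of merging and is not monotone in the message size. Our optimizer class follows the oblivious methods of Arjevani and Shamir (2016). Designing an optimizer from a spectral region with a corner is an idea of Yarotsky (2025). Algorithm 2 combines an accelerated step in the style of Ghadimi and Lan (2012) with the mass splitting of push-sum (Kempe et al., 2003).

## 2 Problem setup

There are $n\ge2$ equally fast workers. All start at $x^0=0$ and minimize the same $f:\mathbb R^d\to\mathbb R$. A bar denotes an average over workers. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

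**Assumption 1 (Objective).** The function $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^\star$, minimum $f^\star$ and $\kappa=L/\mu$. We call it quadratic if $\nabla f(x)=A(x-x^\star)$.

**Assumption 2 (Stochastic gradients).** Each oracle call uses a fresh independent sample and returns an unbiased $g(x)$ with
$$\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2+\nu^2\|\nabla f(x)\|^2 .$$

The relative term arises, for example, in sampled least squares. If the noise did not depend on $x$, the averaged model on a quadratic would ignore the merges even while the workers diverged.

In round $r$, each worker takes $N$ steps, sends a message, and takes $Q$ more steps while the message is in flight. We write $H=N+Q$. The common mask $P_r$ projects onto $K$ uniformly random coordinates, independently of all samples and other masks. Let $p=K/d$ and $q=1-p$.

The delay-corrected merge of Maziane et al. replaces a stored vector $u_i$ by
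$$u_i^{\rm end}+P_r\big(\bar u^{\rm sent}-u_i^{\rm sent}\big).\tag{1}$$
**State merging** applies (1) to every stored vector. It preserves averages. If $Q=0$, it multiplies each deviation $u_i-\bar u$ by $I-P_r$.

**Definition 1 (Linear optimizer).** Each worker stores finitely many vectors, initially zero. The first is its model $x_i$. Every query point, and every vector stored at the end of a round, is a linear combination of the stored vectors and the gradients already obtained in that round. The scalar coefficients are shared by the workers and do not depend on $f$, the samples or the masks. The coefficients and the number of vectors may depend on the round and on all problem parameters.

This class includes SGD with any stepsize schedule, heavy ball, Nesterov's method, Chebyshev iteration, mixtures of momenta and scheduled restarts.

**Definition 2 (Stationary optimizer).** Every step applies the same coordinatewise recursion $u^+=M_0u-b\,g(c^\top u)$ to a finite state. Here $b,c$ are vectors, and some vector $e$ satisfies $M_0e=e$ and $c^\top e=1$. Put $M(\lambda)=M_0-\lambda bc^\top$. The *rate* is one minus the largest spectral radius of $M(\lambda)$ over $\lambda\in[\mu,L]$.

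## 3 Accelerated local training with sparse averaging

### An optimal method under state merging

Let $k=\kappa/H^2$. For $s\ge1$, a *Nesterov step with memory $s$* on a map $\mathcal G$ is
$$\beta=1-1/s,\qquad x=y+\beta m,\qquad m'=\beta m-\mathcal G(x),\qquad y'=y+m'.\tag{2}$$
Let $\mathrm{Ch}_H(x)$ be the result of $H$ steps of Chebyshev iteration for $[\mu,L]$, started at $x$ (see Appendix A.4).

> **Algorithm 1** (no overlap)
>
> A *basic round* applies (2) with $\mathcal G(x)=(x-\mathrm{Ch}_H(x))/2$ and then merges all stored vectors. Below, any $s<2$ is replaced by $1$.
>
> **If $p\le k^{-2/3}$:** repeat basic rounds with $s=\min\{\sqrt k,\,1/(10^4p^2k)\}$. The model is $y$.
>
> **If $p>k^{-2/3}$:** set $s=(5000p)^{-1/2}$, $J=\lceil C_1/p\rceil$ and $S=C_2\sqrt{kp^{3/2}}$. Keep two more vectors $(Y,U)$, with model $Y$, and repeat this epoch:
> 1. Set $y\gets Y+(1-1/S)U$ and $m\gets0$.
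> 2. Run $2J$ basic rounds.
> 3. Set $Y'=\big(Y+(1-1/S)U+y\big)/2$, and then $(Y,U)\gets(Y',Y'-Y)$.

The absolute constants $C_1,C_2$ are fixed in the proof. The inner loop uses as much momentum as the masks tolerate. The outer loop takes another Nesterov step once the disagreement has decayed.

### A merge rule that preserves acceleration

> **Algorithm 2** (split merging, with parameter $\alpha$)
>
> Each worker keeps $y=w=x^0$ and a scalar $\omega=0$. Write $D=I-\omega P_r$. One step is
> $$x=(1-\alpha)y+\alpha w,\qquad \omega^+=(1-\alpha)\omega,$$
> $$D^+w^+=(1-\alpha)Dw+\alpha\big(x-g(x)/\mu\big),\qquad y^+=(1-\alpha)y+\alpha w^+ .$$
> In each round, every worker does the following:
> 1. Take $N$ steps, send $m=P_rw$, and set $\omega\gets1/2$.
> 2. Take $Q$ steps while the message is in flight.
> 3. Receive $\bar m$, set $w\gets Dw+\omega\bar m$, and then set $\omega\gets0$.

Only $w$ is communicated. On the masked coordinates, half of its weight travels with the message, and the remaining half responds more strongly to gradients. A message contains $K$ numbers, as in LOSCAR-SGD.

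## 4 Theory

### The price of sparsity

Take $Q=0$ and $\sigma=0$. Let $\mathcal R(\varepsilon)$ be the least $R$ for which some linear optimizer with state merging guarantees
$$\mathbb E\|\bar x^R-x^\star\|^2\le\varepsilon\|x^0-x^\star\|^2$$
for every quadratic and oracle satisfying Assumptions 1 and 2. Define
$$\Phi(k,p)=\sqrt k+\min\{p^2k^2,\ \sqrt k\,p^{-1/4}\}.$$

**Theorem 1 (Optimal round complexity).** *Let $k=\kappa/H^2\ge4$, $d\ge6H$, $0<\nu\le1$ and $0<\varepsilon\le\min\{\nu,1/n,1/\kappa\}$. Then*
$$\mathcal R(\varepsilon)\ge c\,\Phi(k,p)\log(1/\varepsilon).$$
*If also $\nu\le\kappa^{-C}$, then Algorithm 1 gives $\mathcal R(\varepsilon)\le C\,\Phi(k,p)\log(1/\varepsilon)$.*

**Interpretation.** There are three regimes.

| Fraction averaged | Order of $\Phi$ | Effect of larger $p$ |
|---|---|---|
| $p\le k^{-3/4}$ | $\sqrt k$ | none |
| $k^{-3/4}\le p\le k^{-2/3}$ | $p^2k^2$ | slower |
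| $p\ge k^{-2/3}$ | $\sqrt k\,p^{-1/4}$ | faster |

The maximum has order $k^{2/3}$. When the noise is this small, a lone worker needs only $O(\sqrt k\log(1/\varepsilon))$ rounds, so the whole excess is caused by merging.

The lower bound grants a free dense average at the end. It also applies to every problem class that contains these instances, including classes with non-quadratic objectives or heterogeneous data.

**Time complexity.** Suppose that a gradient takes $\tau$ seconds and messages are instantaneous. For $p\ge(H^2/\kappa)^{2/3}$, Theorem 1 gives the optimal time $\Theta(\tau\sqrt\kappa\,p^{-1/4}\log(1/\varepsilon))$.

### The price of overlap

Now take $K=d$. Under state merging, a deviation at curvature $\lambda$ is multiplied in each round by $M(\lambda)^N(M(\lambda)^Q-I)$.

Call a stationary optimizer *$\theta$-safe* if this matrix has spectral radius at most $1$ for all $\lambda\in[\mu,L]$ and all integers $N\ge1$, $Q\ge0$ with $Q/(N+Q)\le\theta$. This models an optimizer chosen without knowing the round length. Let $\rho^\star(\kappa,\theta)$ be the supremum of the rates of such optimizers. Define
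$$\varphi(\theta)=\max\Big\{\varphi\in[0,\tfrac\pi2]:\ |e^{-(1-\theta)z}-e^{-z}|\le1\ \text{ whenever }\arg z=\varphi\Big\}.$$

**Theorem 2 (Optimal exponent under overlap).** *For every $\theta\in(0,1]$,*
$$\lim_{\kappa\to\infty}\frac{\log(1/\rho^\star(\kappa,\theta))}{\log\kappa}=1-\frac{\varphi(\theta)}\pi .$$

**Special cases.** At $\theta\operatorname{Im}z=\pi$, the modulus above equals $e^{-(1-\theta)\operatorname{Re}z}+e^{-\operatorname{Re}z}$. Hence $\varphi(\theta)<\pi/2$, so every positive overlap fraction costs a power of $\kappa$. The same identity gives $\varphi(1)=0$: with unrestricted overlap, gradient descent has the optimal exponent.

Conversely, the modulus is at most $1$ if $\theta\operatorname{Im}z\le\pi/3$ or $(1-\theta)\operatorname{Re}z\ge\log2$. So the exponent tends to $1/2$ as $\theta\to0$.

### Avoiding both losses

**Theorem 3 (Convergence of split merging).** *Let Assumptions 1 and 2 hold, with any $N,Q,K$. Run Algorithm 2 for $T=RH$ steps with $0<\alpha\le1/(3\sqrt\kappa)$, and put $\Delta=f(x^0)-f^\star$. If $\nu^2\le1/(36\alpha\kappa)$, then*
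$$\frac1n\sum_i\mathbb Ef(y_i^T)-f^\star\le2\Big(1-\frac\alpha2\Big)^T\Delta+\frac{6\alpha\sigma^2}\mu .\tag{3}$$
*If $\nu=0$, then also*
$$\mathbb Ef(\bar y^T)-f^\star\le2\Big(1-\frac\alpha2\Big)^T\Delta+\frac{C\alpha\sigma^2}\mu\Big(\frac1n+\min\Big\{1,\frac{\kappa^2\alpha H}p\Big\}\Big).\tag{4}$$

**Interpretation.** When $\sigma=0$, the largest $\alpha$ gives $O(\sqrt\kappa\log(1/\varepsilon))$ steps for every sparsity level and delay. Steps taken during communication contract the bound as much as any other step. For large $T$, taking $\alpha$ of order $(\log T)/T$ in (4) gives the leading term $\tilde O(\sigma^2/(\mu nT))$.

Algorithm 2 escapes the two lower bounds because it merges only one of its vectors and adapts its steps to the mask.

## 5 A worked example

Both instabilities occur at ordinary hyperparameters. Consider heavy ball,
$$m'=\beta m-\eta\nabla f(y),\qquad y'=y+m',$$
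with $\beta=0.9$ and $\eta L=1.9$, which is half of its stability limit. At curvature $L$, its matrix satisfies $M^2=-\beta I$.

**Sparsity.** Use state merging with $H=1$, $Q=0$ and $p=0.1$. Take a circulant Hessian with half of its eigenvalues at $L$ and half at $\mu$. Consider first the limits $\mu\to0$ and $d\to\infty$.

By Lemma A.1, the second moment of a deviation is a weighted sum over sequences of curvatures. Keeping the curvature has weight $0.855$, and changing it has weight $0.045$. Up to sign, $2j+1$ stiff steps followed by $t$ flat steps map $(y,m)$ to
$$\beta^j\big(\beta(y-m)+c_t(1.9y-\beta m),\ \ \beta^t(1.9y-\beta m)\big),\qquad c_t=9(1-\beta^t).$$
For $t\ge4$, this maps the cone $0\le m\le y/4$ into its interior and multiplies $y$ by at least $1.675\,\beta^jc_t$. The mean-square gain per cycle is therefore at least
$$0.045^2\cdot1.675^2\sum_{j\ge0}(0.855\beta)^{2j}\sum_{t\ge4}0.855^{t-1}c_t^2>1.8,$$
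because the two sums exceed $2.45$ and $131$. After truncating the sums, the gain stays above $1$ for small $\mu>0$ and large $d$. The workers thus diverge in mean square, although they converge with dense averaging and with no averaging.

**Overlap.** Merge only the parameters, with $A=LI$ and $N=Q=2$. The mean-square deviation of $y$ is multiplied in each round by $q\beta^4+p(\beta^2+\beta)^2$. This exceeds $1.2$ at $p=1/4$. Keeping the momentum local therefore does not by itself make (1) stable.

## 6 Conclusion

Averaging the whole optimizer state has a polynomial cost once the averaging is sparse or overlapped. We determined the cost of sparsity up to constants and the cost of overlap at the level of exponents. Split merging removes both costs with messages of $K$ numbers.

The two costs are determined separately, and their joint law remains open. The lower bounds do not cover nonlinear optimizers or parameter-only merging. The matching upper bound in Theorem 1 needs a quadratic objective and small noise. Extending Theorem 3 to heterogeneous data is a natural next step.

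## A Proofs

### A.1 Random masks act as random curvature

Let $M_1,\dots,M_\ell$ be matrix polynomials such that $G(\lambda)=M_\ell(\lambda)\cdots M_1(\lambda)$ is scalar. With independent masks acting on every stored vector, define
$$\mathbf G=M_\ell(A)(I-P_{\ell-1})M_{\ell-1}(A)\cdots(I-P_1)M_1(A),\qquad \Lambda=\tfrac1d\,\mathbb E\|\mathbf G\|_F^2 .$$

**Lemma A.1 (Exact second moment).** *Let $A$ be a symmetric circulant matrix with eigenvalue $\lambda(b)$ at frequency $b\in\mathbb Z_d$. Let $b_1$ be uniform. Let $b_{r+1}=b_r$ with probability $q$, and otherwise let $b_{r+1}$ be uniform on the other frequencies. Then*
$$\Lambda=q^{\ell-1}\,\mathbb E\big|M_\ell(\lambda(b_\ell))\cdots M_1(\lambda(b_1))\big|^2 .$$

*Proof.* In the Fourier basis, the $(b',b)$ entry of $I-P$ is $\chi_{b'-b}$, the normalized Fourier coefficient of its diagonal. We have $\chi_0=q$. The diagonal entries have covariances $pq(d\delta_{ij}-1)/(d-1)$. Hence $\mathbb E\chi_a\overline{\chi_{a'}}=0$ for $a\ne a'$, and $\mathbb E|\chi_a|^2=pq/(d-1)$ for $a\ne0$.

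Expand each entry of $\mathbf G$ over frequency paths. Distinct paths differ in some increment, so they are orthogonal in $L^2$. Staying has weight $q^2$, and each jump has weight $pq/(d-1)$. These weights are $q$ times the stated transition probabilities. ∎

**Lemma A.2 (Growth at complex curvatures).** *Let $p\le1/2$ and $d\ge6H$. There is a symmetric $A$ with spectrum in $[\mu,L]$, at least half of it at $\mu$, with the following property. If every $M_r$ has degree at most $H$, then for all complex $\lambda=\mu+(L-\mu)z/H^2$,*
$$|G(\lambda)|^2\le2\Lambda\exp\big(\ell(4p+134|z|^2/p^2)\big).$$

*Proof.* Put $\lambda_j=\mu+(L-\mu)j^2/H^2$ for $0\le j\le H$. For $j\ge1$, assign $\lambda_j$ to $\lceil d/(20j^2)\rceil$ pairs of distinct frequencies $\{b,-b\}$. This uses at most $\pi^2d/60+2H\le d/2$ frequencies. Assign $\mu$ to the rest, and let $A$ be the resulting circulant.

The chain of Lemma A.1 induces a Markov chain on the labels $j$. It keeps its label with probability at least $q$. From another label, it enters $j\ge1$ with probability at least $p/(10j^2)$ and enters $0$ with probability at least $p/2$. Charging each nonzero label for one entrance and one exit gives
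$$\Pr(j_1,\dots,j_\ell)\ge\frac{q^\ell}2\prod_{r:\,j_r\ne0}\frac{p^2}{20j_r^2}.\tag{5}$$

Let $l_j(z)$ be the Lagrange basis for the nodes $0,1,4,\dots,H^2$. For $j\ge1$,
$$\prod_{1\le i\le H,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(H!)^2}{(H-j)!\,(H+j)!}\le2 .$$
Since $\prod_i(1+|z|/i^2)\le e^{2|z|}$, we obtain $|l_0(z)|\le e^{2|z|}$ and $|l_j(z)|\le2|z|e^{2|z|}/j^2$.

Substitute $M_r(\lambda)=\sum_jl_j(z)M_r(\lambda_j)$ in every factor of $G$. Apply Cauchy–Schwarz with weights $\Pr(j_1,\dots,j_\ell)$. By Lemma A.1 and (5),
$$|G(\lambda)|^2\le2\Lambda q^{-2\ell}\Big(|l_0|^2+\frac{20}{p^2}\sum_{j\ge1}j^2|l_j|^2\Big)^\ell\le2\Lambda\Big(q^{-2}e^{4|z|}\big(1+132|z|^2/p^2\big)\Big)^\ell .$$
Finally, $q^{-2}\le e^{3p}$ and $4|z|\le p+2|z|^2/p^2$. ∎

We also need a case of the two-constants theorem (Ransford, 1995).

**Lemma A.3 (Slit disk).** *Let $u$ be subharmonic on $\mathbb C$. Suppose that $u\le0$ on $[0,Z]$ and $u\le B$ on $|z|=Z$, where $B\ge0$. Then $u(-x)\le\frac4\pi B\sqrt{x/Z}$ for $0<x<Z$.*

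*Proof.* On the upper unit half-disk, the maximum principle gives $u(Zw^2)\le\frac{2B}\pi\arg\frac{1+w}{1-w}$. Take $w=i\sqrt{x/Z}$. ∎

### A.2 Proof of the lower bound in Theorem 1

Fix an optimizer that succeeds in $R$ rounds. Number its oracle calls $1,\dots,T$, where $T=RH$, and give the output the index $T+1$.

**Step 1: the residual polynomial.** The averaged query points and the output are linear combinations of earlier averaged gradients. Let $\Gamma$ be the strictly lower triangular matrix of coefficients, and put
$$u(\lambda)=(I-\lambda\Gamma)^{-1}\mathbf 1,\qquad G(\lambda)=(I-\lambda\Gamma)^{-1}\Gamma,\qquad \psi(\lambda)=u_{T+1}(\lambda).$$
Writing $\xi_{i,t}$ for the gradient errors, we have
$$\bar x_t-x^\star=-u_t(A)x^\star+\sum_{t'<t}G_{tt'}(A)\bar\xi_{t'}.\tag{6}$$
The polynomial $\psi$ has degree at most $T$ and satisfies $\psi(0)=1$. The noiseless instances $A=\lambda I$ give $|\psi|^2\le\varepsilon$ on $[\mu,L]$. The extremal property of Chebyshev polynomials now yields $T\ge c\sqrt\kappa\log(1/\varepsilon)$, that is, $R\ge c\sqrt k\log(1/\varepsilon)$.

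This proves the claim if $p>1/2$ or $k<10^4$. The claim also holds if $T>\varepsilon^{-2}$, because then $R\ge k\log(1/\varepsilon)$ and $\Phi\le2k$. We assume from now on that none of these cases applies.

Write $u_t=u_t(\mu)$ and $b_t=G_{T+1,t}(\mu)$. Two applications of the resolvent identity give
$$\psi(\lambda)=\psi(\mu)+(\lambda-\mu)\sum_{t\le T}b_tu_t+(\lambda-\mu)^2\sum_{t'<t\le T}b_tG_{tt'}(\lambda)u_{t'}.\tag{7}$$

**Step 2: the hard instance.** Take $A$ from Lemma A.2, and let $x^\star$ be a unit eigenvector for $\mu$. Let the gradient error at $x$ be $\nu\mu\|x-x^\star\|$ times a fresh $\mathcal N(0,I/d)$ vector. Assumption 2 holds.

Put $s_t=\frac1n\sum_i\mathbb E\|x_{i,t}-x^\star\|^2$. The errors are isotropic martingale differences, and at least half of the eigenvalues equal $\mu$. So (6) gives
$$s_t\ge u_t^2,\qquad\varepsilon\ge\frac{\nu^2\mu^2}{2n}\sum_{t\le T}b_t^2s_t.\tag{8}$$

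Each $G_{tt'}$ is a product of at most $R$ matrix polynomials of degree at most $H$, one for each round from call $t'$ to call $t$. Let $\mathbf G_{tt'}$ and $\Lambda_{tt'}$ be the corresponding quantities from Appendix A.1. The deviations satisfy
$$x_{i,t}-\bar x_t=\sum_{t'<t}\mathbf G_{tt'}(\xi_{i,t'}-\bar\xi_{t'}).$$
The terms are orthogonal in $L^2$. Moreover, $\mathbf G_{tt'}$ involves only masks applied after call $t'$, so it is independent of the errors at that call. Using $1-1/n\ge1/2$ and $s_{t'}\ge u_{t'}^2$, we get
$$s_t\ge\frac{\nu^2\mu^2}2\sum_{t'<t}\Lambda_{tt'}u_{t'}^2.\tag{9}$$

**Step 3: a bound on a circle.** Put $Z=\max\{p^{3/2},10^4/k\}\le1$ and $E=138Z^2/p^2$. Let $\lambda=\mu+(L-\mu)z/H^2$ with $|z|=Z$. Lemma A.2 gives $|G_{tt'}(\lambda)|^2\le2\Lambda_{tt'}e^{RE}$. By (8) and (9),
$$\sum_tb_t^2u_t^2\le\frac{2n\varepsilon}{\nu^2\mu^2},\qquad\sum_{t'<t}b_t^2|G_{tt'}(\lambda)|^2u_{t'}^2\le\frac{8n\varepsilon e^{RE}}{\nu^4\mu^4}.$$
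Apply Cauchy–Schwarz in (7), using $|\lambda-\mu|\le\kappa\mu$:
$$|\psi(\lambda)|^2/\varepsilon\le25nT^2\kappa^4\nu^{-4}e^{RE}\le\varepsilon^{-14}e^{RE}.$$

**Step 4: conclude.** The function $\log(|\psi|^2/\varepsilon)$ is subharmonic in $z$ and nonpositive on $[0,Z]$. It equals $\log(1/\varepsilon)$ at $z=-H^2/(\kappa-1)$, a point of modulus at most $2/k$. Lemma A.3 gives
$$\log\frac1\varepsilon\le\frac2{\sqrt{kZ}}\Big(RE+14\log\frac1\varepsilon\Big).$$
Since $\sqrt{kZ}\ge100$, it follows that
$$R\ge c\,\frac{p^2\sqrt k}{Z^{3/2}}\log\frac1\varepsilon\ge c\min\{\sqrt k\,p^{-1/4},\,p^2k^2\}\log\frac1\varepsilon .$$
Together with Step 1, this proves the lower bound. ∎

### A.3 Nesterov's method under state merging

Let $\mathcal G$ be a symmetric matrix with spectrum in $(0,1]$. Consider (2) along an eigenvector with eigenvalue $a$. Put $v=sm$ and $w=y+\beta v$, and define
$$V_a=w^2+v^2+2s^2ay^2,\qquad D_a=aw^2+v^2/s+say^2 .$$

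**Lemma A.4 (One-step decrease).** *One step gives $V_a'\le V_a-D_a$, and $D_a\ge\frac14\min\{1/s,sa\}V_a$. The quantity $v^2+s^2ay^2$ does not increase. Moreover, $y^2\le2V_a$.*

*Proof.* We have $y'=(1-a)x$, $w'=w-sax$ and $v'=\beta v-sax$. Also $sx=w+s\beta y=sy+\beta v$. Using $(1-a)^2\le1-a$ and completing squares,
$$w'^2+s^2ay'^2\le(1-a)w^2+\beta^2s^2ay^2,\qquad v'^2+s^2ay'^2\le(1-a)\beta^2v^2+s^2ay^2 .$$
Add these and use $1-\beta^2\ge1/s$. The lower bound on $D_a$ follows from $V_a\le3v^2+(2+2s^2a)y^2$. The last claim follows from $y=w-\beta v$. ∎

**Lemma A.5 (Disagreement recursion).** *Let the spectrum of $\mathcal G$ lie in $[1/(2k),1]$, and put $\rho=s/(2k)$. Suppose that $s=1$, or that $2\le s\le\sqrt k$ and $5000p^2s^2\le p+\rho$. If each step (2) is followed by multiplying $y$ and $m$ by $I-P_r$, then*
$$\mathbb E\|y_t\|^2\le C\Big(1-\frac{p+\rho}{16}\Big)^t\big((1+ps^2)\|y_0\|^2+s^2\|m_0\|^2\big).$$

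*Proof.* For $s=1$, each round multiplies $\mathbb E\|y\|^2$ by at most $q(1-\rho)$, which suffices.

Let $s\ge2$. Then $ps\le1/50$ and $p\le1/100$. Define
$$a_0=36\max\{p,\,1/(5000s^2)\},\qquad\hat V=V_{a_0},\qquad(\tilde V_a,\tilde D_a)=\min\{1,a_0/a\}\,(V_a,D_a).$$
Then $y^2/70\le\tilde V_a\le\hat V$ and $\tilde D_a\ge\rho\tilde V_a/4$. We claim that
$$q^2(\tilde V_a-\tilde D_a)+pq\hat V\le\Big(1-\frac{p+\rho}{16}\Big)\tilde V_a.\tag{10}$$

Suppose that $a>a_0$. Then $\tilde D_a\ge a_0w^2+sa_0y^2$. Since $\beta\ge1/2$, we have $v^2\le8(w^2+y^2)$, and so
$$p\hat V\le9pw^2+(8p+2ps^2a_0)y^2\le\tilde D_a/4 .$$
The left side of (10) is therefore at most $(1-p-\rho/8)\tilde V_a$.

Suppose instead that $a\le a_0$. Then $\hat V\le(1+4s^2a_0)V_a$, so the left side of (10) is at most $(1-p-\rho/8+4ps^2a_0)V_a$. By hypothesis, $4ps^2a_0\le144(p+\rho)/5000$. This proves (10).

Now sum the forms over an eigenbasis of $\mathcal G$. Let $M$ be the step map, and put $W(\delta)=\tilde V(M\delta)$. By Lemma A.4, $W\le\tilde V-\tilde D\le\hat V$.

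The form $\hat V$ does not depend on $a$, so it can also be evaluated in the coordinate basis. Hence $\mathbb E\hat V((P-pI)\delta')=pq\hat V(\delta')$. For $\delta'=M\delta$, inequality (10) gives
$$\mathbb EW((I-P)\delta')=q^2W(\delta')+\mathbb EW((P-pI)\delta')\le\Big(1-\frac{p+\rho}{16}\Big)W(\delta).$$
Iterate, and use $W(\delta_0)\le\hat V(\delta_0)$ and $\|y_t\|^2\le70W(\delta_{t-1})$. ∎

### A.4 Proof of the upper bound in Theorem 1

**Step 1: the local steps.** Let $T_t$ be the Chebyshev polynomials, $b=(L+\mu)/(L-\mu)$ and $c_t=T_t(b)$. Chebyshev iteration is
$$c_1x_1=bx_0-\frac{2g(x_0)}{L-\mu},\qquad c_{t+1}x_{t+1}=2c_t\Big(bx_t-\frac{2g(x_t)}{L-\mu}\Big)-c_{t-1}x_{t-1}.$$
With exact gradients, $x_t-x^\star=T_t\big(bI-2A/(L-\mu)\big)(x_0-x^\star)/c_t$. Since $c_H\ge1+2/k$, the map $\mathcal G$ acts on $x-x^\star$ as a symmetric matrix with spectrum in $[1/(2k),1]$.

A gradient error $\xi$ propagates through Chebyshev polynomials of the second kind, which are bounded by $H$ here. It therefore changes each later $x_t$ by at most $6H\|\xi\|/L$.

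**Step 2: the case $p\le k^{-2/3}$.** The chosen $s$ satisfies the hypothesis of Lemma A.5. Without noise, Lemma A.4 controls the average and Lemma A.5 controls the deviations. Both decay at a rate of at least $c\rho$ per round, and $1/\rho\le C(\sqrt k+p^2k^2)=C\Phi$.

**Step 3: the case $p>k^{-2/3}$.** Lemma A.5 applies again, with $ps^2\le1$ and $s\ge cp^{-1/2}$. During an epoch, the deviations of $Y$ and $U$ shrink by the factor $q^J$ in $L^2$. The deviation of $y$ shrinks by the factor $C(1-p/16)^J$. For a large enough $C_1\ge100$, each epoch therefore at least halves the deviation of $(Y,U)$.

For the average, the inner loop multiplies the error at eigenvalue $a$ by a scalar $\phi(a)$. This is $y_{2J}$ for the recursion started at $(y,m)=(1,0)$. Since $J\ge100s^2$, Lemma A.4 gives, for $t\ge J$,
$$w_t^2\le(1+2s^2a)e^{-t\min\{1/s,\,sa\}/4}\le\max\{e^{-J\rho/8},\,1/2\}.$$
It also gives $|y_t|\le1$ for all $t$. From $y'=(1-a)(\beta y+w/s)$ and $\beta^J\le1/2$, we obtain
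$$|\phi(a)|\le\beta^J+(1-\beta^J)\sup_{t\ge J}|w_t|\le1-c\min\{1,J\rho\}\le1-\frac c{kp^{3/2}} .$$
For a large enough $C_2$, this shows that $(1-\phi(a))/2\in[1/S^2,1]$.

On the averages, an epoch is exactly a Nesterov step with memory $S$ on $(I-\phi(\mathcal G))/2$. By Lemma A.4, its potential contracts by the factor $1-1/(4S)$. The rate per round is thus at least $c/(JS)\ge cp^{1/4}/\sqrt k\ge c/\Phi$.

**Step 4: noise.** Measure vectors in root mean square over workers and randomness. Given the masks, the error is a sum of linear responses to the initial error and to the gradient errors.

Steps 1–3 give numbers $B\le\kappa^C$ and $\gamma=c/\Phi$ with the following property. A unit perturbation of the initial point, or of one scaled gradient $g/L$, changes any query point or model $j$ rounds later by at most $B(1-\gamma)^j$. For a perturbation inside an epoch, Lemmas A.4 and A.5 bound its growth by $\kappa^C$ until the epoch ends. These bounds apply to random errors because the later masks are independent of them.

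Let $e_t$ be the size of the error at call $t$, or at the output, and let $r(t)$ be its round. The scaled gradient error at call $t$ has size at most $\nu e_t$. Hence
$$e_t\le B(1-\gamma)^{r(t)}\|x^\star\|+\nu B\sum_{t'<t}(1-\gamma)^{r(t)-r(t')}e_{t'} .$$
If $\nu\le\gamma/(4BH)$, induction gives $e_t\le2B(1-\gamma/2)^{r(t)}\|x^\star\|$. This condition holds when $\nu\le\kappa^{-C}$. Since $\varepsilon\le1/\kappa$, it suffices to run $C\Phi\log(1/\varepsilon)$ rounds. ∎

### A.5 Proof of Theorem 2

In this subsection, constants may depend on $\theta$ and the chosen angles, but not on $\kappa$ or the optimizer. Call $a\in\mathbb C$ *safe* if $|a^N(1-a^Q)|\le1$ for all admissible $N,Q$. An optimizer is $\theta$-safe exactly when every eigenvalue of $M(\lambda)$ is safe for every $\lambda\in[\mu,L]$.

**Step 1: safe points near $1$.** Fix $\varphi(\theta)<\varphi_1<\varphi_2<\pi/2$. We claim that for some $\delta>0$, every safe $a$ with $|a|\le1$ and $0<|1-a|\le\delta$ has $|\arg(1-a)|\le\varphi_1$.

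Otherwise, after conjugation, there are safe points $e^{-z_j}$ with $z_j\to0$ and $\arg z_j$ converging to a limit in $[\varphi_1,\pi/2]$. Some $z$ on the limiting ray has $|e^{-(1-\theta)z}-e^{-z}|>1$. The admissible pairs $N_j=\lceil(1-\theta)|z/z_j|\rceil+1$ and $Q_j=\lfloor\theta|z/z_j|\rfloor$ then contradict safety for large $j$.

**Step 2: no optimizer is faster.** Take a $\theta$-safe optimizer with rate $\rho>0$. Put $c_0=\min\{\sin(\varphi_2-\varphi_1),\delta^2/4\}$ and $\gamma=\pi/(2(\pi-\varphi_2))$. With the principal branch, define
$$h(a)=\max\big\{0,\ \operatorname{Re}(w^\gamma)+12\delta^{-2}\operatorname{Re}w\big\},\qquad w=a-1+c_0\rho .$$
This function is continuous and subharmonic, because it vanishes at $w=0$ and near the negative $w$-axis.

It also vanishes at every eigenvalue $a$ of $M(\lambda)$ for $\lambda\in[\mu,L]$:

- If $|1-a|\le\delta$, then Step 1 and $|1-a|\ge\rho$ give $|\arg w|\ge\pi-\varphi_2$. Both terms are nonpositive.
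- If $|1-a|>\delta$, then $\operatorname{Re}w\le-\delta^2/4$ and $|w|^\gamma\le3$.

Let $u(\lambda)$ be the maximum of $h$ over the eigenvalues of $M(\lambda)$. It is continuous, and the eigenvalues are locally analytic outside a finite set. Hence $u$ is subharmonic.

The polynomial $\operatorname{tr}M(\lambda)^j$ has degree at most $j$ and is bounded on $[\mu,L]$ by the state dimension. By Bernstein's growth inequality, it is at most $6^j$ times that dimension on $|\lambda-\mu|\le L-\mu$. Letting $j\to\infty$ shows that all eigenvalues have modulus at most $6$ on this disk. Therefore $u\le C$ there.

Since $1$ is an eigenvalue of $M(0)$, Lemma A.3 gives
$$(c_0\rho)^\gamma\le h(1)\le u(0)\le C/\sqrt\kappa .$$
Thus $\rho\le C\kappa^{-(1-\varphi_2/\pi)}$, and $\varphi_2$ can be taken arbitrarily close to $\varphi(\theta)$.

**Step 3: a matching optimizer.** If $\varphi(\theta)=0$, use gradient descent with stepsize $1/L$. Otherwise fix $0<\varphi_0<\varphi(\theta)$.

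The function $e^{-(1-\theta)z}-e^{-z}$ is bounded on the right half-plane. By the Phragmén–Lindelöf principle, its modulus is at most $1$ on the whole sector $|\arg z|\le\varphi(\theta)$. Applying this at $Qz/\theta$ shows that $e^{-z}$ is safe for every $z$ in that sector. The disk $|a|\le1/2$ is also safe, because $N\ge1$.

Put $\chi=\pi/(\pi-\varphi_0)\in(1,2)$ and $F(a)=a(1-1/a)^\chi$, which is analytic off $[0,1]$. As $t_0\to0$, the solutions of $F(a)\in[-t_0,0]$ tend to $1$ and satisfy $|\arg(1-a)|\to\varphi_0$. Fix $t_0$ so small that every nonzero point of the compact set
$$\mathcal K=[0,1]\cup F^{-1}([-t_0,0])$$
has the form $e^{-z}$ with $z$ in the sector.

Choose $\rho$ with $\rho^\chi/(1-\rho)=t_0/\kappa$, and set
$$\lambda(a)=\mu-\frac L{t_0}F\Big(\frac a{1-\rho}\Big).$$
Then $\lambda(1)=0$. The set $(1-\rho)\mathcal K$ has an open neighborhood $\mathcal U$ of safe points with modulus below $1-\rho/2$. Outside $\mathcal U$, the value $\lambda(a)$ avoids $[\mu,L]$, and it grows linearly at infinity. Its distance from $[\mu,L]$ is therefore at least $\epsilon_0|a|$ there, for some $\epsilon_0>0$ that may depend on $\kappa$.

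As a function of $1/a$, the ratio $\lambda(a)/a$ is analytic on $\mathbb C\setminus[1/(1-\rho),\infty)$. By Runge's theorem, a real polynomial $\Pi(1/a)=\sum_j\Pi_ja^{-j}$ approximates it with error below $\epsilon_0$ outside $\mathcal U$. Taking a finer approximation and subtracting a small constant, we may also assume $\Pi(1)=0$ and $\Pi_0\ne0$.

The recursion
$$\sum_j\Pi_jx_{t+1-j}=g(x_t)$$
is then a stationary optimizer. For $\lambda\in[\mu,L]$, its nonzero eigenvalues solve $a\Pi(1/a)=\lambda$, so they lie in $\mathcal U$. It is $\theta$-safe, with rate at least $\rho/2\ge c\kappa^{-(1-\varphi_0/\pi)}$. Finally, $\varphi_0$ can be taken arbitrarily close to $\varphi(\theta)$. ∎

### A.6 Proof of Theorem 3

For one worker, let $m$ be its message in flight, and define
$$\Psi=f(y)-f^\star+\frac\mu2\big(\|w-x^\star\|_D^2+\omega\|m-P_rx^\star\|^2\big).$$
Initially $\Psi\le2\Delta$. Sending leaves $\Psi$ unchanged. Receiving does not increase its average over workers, by coordinatewise convexity of the square.

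**Step 1: one local step.** Write $g=\nabla f(x)+\xi$. Since $y^+-x=\alpha(w^+-w)$, smoothness and convexity give
$$f(y^+)\le(1-\alpha)f(y)+\alpha\big(f(x)+\langle\nabla f(x),w^+-x\rangle\big)+\tfrac{L\alpha^2}2\|w^+-w\|^2 .$$
The point $w^+$ minimizes
$$u\mapsto\alpha\langle g,u\rangle+\tfrac{\alpha\mu}2\|u-x\|^2+\tfrac{(1-\alpha)\mu}2\|u-w\|_D^2,$$
whose Hessian is $\mu D^+$. Comparing its values at $w^+$ and $x^\star$ gives
$$\alpha\langle g,w^+-x^\star\rangle\le\tfrac{\alpha\mu}2\|x-x^\star\|^2+\tfrac{(1-\alpha)\mu}2\big(\|w-x^\star\|_D^2-\|w^+-w\|_D^2\big)-\tfrac\mu2\|w^+-x^\star\|_{D^+}^2 .$$
Combine the two inequalities. Use strong convexity at $x$, together with $D\succeq I/2$ and $(1-\alpha)\mu/4-L\alpha^2/2\ge\mu/9$. We obtain
$$\begin{aligned}\Psi^+&\le(1-\alpha)\Psi-\alpha\langle\xi,w^+-x^\star\rangle-\tfrac\mu9\|w^+-w\|^2\\&\le(1-\alpha)\Psi-\alpha\langle\xi,w-x^\star\rangle+\tfrac{3\alpha^2}\mu\|\xi\|^2.\end{aligned}\tag{11}$$

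Since $\|w-y\|^2\le8\Psi/\mu$, we have
$$\|\nabla f(x)\|^2\le2\|\nabla f(y)\|^2+2L^2\alpha^2\|w-y\|^2\le6L\Psi .$$
With $\nu^2\le1/(36\alpha\kappa)$, inequality (11) therefore gives $\mathbb E\Psi^+\le(1-\alpha/2)\mathbb E\Psi+3\alpha^2\sigma^2/\mu$. Averaging over workers and iterating proves (3).

**Step 2: disagreement.** Let $\nu=0$. If $\kappa^2\alpha H/p>1/216$, then (4) follows from (3) by convexity. Assume the opposite.

Write $[u]$ for the root mean square of $u_i-\bar u$, over workers and randomness. Let $B$ be the maximum of $[w]$ during the run. Each $x$ is a convex combination of earlier values of $w$, so $[x]\le B$.

The vector $\tilde w=Dw+\omega m$ satisfies $[\tilde w]\le2B$ and
$$\tilde w^+=(1-\alpha)\tilde w+\alpha(x-g/\mu).$$
In one step, its deviation thus gains a drift of size at most $4\alpha\kappa B$ and a martingale difference of size at most $\alpha\sigma/\mu$. Sending does not change $\tilde w$. Receiving subtracts $\omega(m-\bar m)$, where $\omega=(1-\alpha)^Q/2\ge1/4$.

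Between consecutive sending times, the deviation of $\tilde w$ is therefore multiplied by $I-\omega P_r$ and gains $H$ such increments. This multiplier shrinks the second moment of any independent vector by the factor $1-p/4$ or better. Unroll the recursion, using the triangle inequality for the drifts and orthogonality for the martingale terms. At all times,
$$[\tilde w]\le\frac{36\alpha\kappa H}pB+3\sqrt{\frac Hp}\,\frac{\alpha\sigma}\mu .$$
Since $w=D^{-1}(\tilde w-\omega m)$ and $m$ is a masked earlier value of $\tilde w$, the number $B$ is at most three times the right side. Hence $B\le18\sqrt{H/p}\,\alpha\sigma/\mu$.

**Step 3: conclude.** The averages follow the one-worker recursion with gradient error $b+\bar\xi$, where $b=\frac1n\sum_i\nabla f(x_i)-\nabla f(\bar x)$. We have $\mathbb E\|b\|^2\le L^2B^2$ and $\mathbb E\|\bar\xi\|^2\le\sigma^2/n$.

Let $\hat\Psi$ be the potential evaluated at the averages. Sending and receiving do not increase it. Since $\|\bar w-x^\star\|^2\le4\hat\Psi/\mu$, we have
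$$\|b\|\,\|\bar w-x^\star\|\le\hat\Psi/2+2\|b\|^2/\mu .$$
Inequality (11) now gives
$$\mathbb E\hat\Psi^+\le\Big(1-\frac\alpha2\Big)\mathbb E\hat\Psi+\frac{3\alpha^2\sigma^2}{n\mu}+\frac{3\alpha L^2B^2}\mu .$$
Iterating and substituting the bound on $B$ proves (4). ∎
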